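# How much regularization makes the inexact Levenberg–Marquardt method globally convergent for nonsmooth equations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the regularization parameter of the inexact Levenberg–Marquardt method with feasible inexact projections can replace a line search. For equations that are smooth functions of the variables and of the absolute values of the unconstrained ones, we show that it can, under a Polyak–Łojasiewicz inequality. The required parameter is of order $\kappa+\theta^2\kappa^2$, where $\kappa$ is a condition number and $\theta$ is the projection tolerance. This bound is independent of the dimension, and both terms are necessary. In particular, the full-step method solves, from every starting point, every absolute value equation that is uniquely solvable for all right-hand sides. Projecting the nonsmooth variables reduces this range. For $Ax-|x|=b$, the exact threshold on $\|A^{-1}\|$ becomes $1/\sqrt2$ on general convex sets, and $\sqrt3/2$ on the simplex with the usual choice of Jacobian.

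## 1 Introduction

This paper concerns the problem of finding $x\in\mathbb R^n$ with
$$x\in C,\qquad f(x)=0,\tag{1}$$
where $C$ is nonempty, closed and convex and $f:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz continuous. Its solution set is denoted by $C^*$. The main example is the absolute value equation
$$f(x)=Ax-B|x|-b=0,\qquad A,B\in\mathbb R^{n\times n},\tag{2}$$
which includes the linear complementarity problem.

De Oliveira and Oliveira [1] proposed for (1) the inexact Levenberg–Marquardt method with feasible inexact projections (ILMM-IP). It selects a Clarke Jacobian $V_k\in\partial f(x_k)$, computes $d_k$ with
$$(V_k^TV_k+\mu_kI)d_k=-V_k^Tf(x_k)+r_k\tag{3}$$
for a small residual $r_k$, and projects $x_k+d_k$ approximately onto $C$. Their regularization parameter is
$$\mu_k=\eta\|V_k^Tf(x_k)\|^\sigma,\qquad \sigma\in(0,1).\tag{4}$$
The analysis in [1] is local. The experiments, however, start far from the solution and take full steps. They treat (2) on a simplex, with $B=I$ and $\|A^{-1}\|<1/3$, a condition borrowed from the theory of Newton's method. This suggests a question: *can $\mu_k$ alone make the method globally convergent, and how large must it be?*

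For smooth unconstrained equations, a large $\mu_k$ forces $\|f\|$ to decrease, and versions without line search are known [2]. Near a kink no value of $\mu_k$ guarantees descent. Global methods for nonsmooth equations therefore use line searches [3], smoothing [4], or modified directions [5]. The global version of the projected method in [6] is for smooth $f$ and also uses a line search.

For (2) with $B=I$, the full-step Newton method converges when $\|A^{-1}\|<1/3$ [7, 8], or under sign conditions on $A$ [9]. It can cycle when $\|A^{-1}\|$ is slightly above $1/2$ [8].

For large $\mu_k$, the method is a perturbed subgradient method for $\frac12\|f\|^2$. This function need not be weakly convex, so the estimates of [10] do not apply. The theory for semialgebraic functions is either qualitative [11] or has constants that depend on a stratification [12, 13]. We know of no result that determines how much regularization is needed.

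We obtain the following answers.

1. Suppose that the absolute values act on unconstrained variables. If $\mu_k$ exceeds an explicit multiple of $\kappa+\theta^2\kappa^2$, the method converges from any starting point and for any choice of Jacobians, at a linear rate when $\mu_k$ is bounded. Neither the threshold nor the rate depends on the dimension (Theorem 7). This covers every equation (2) that is uniquely solvable for all $b$, hence every linear complementarity problem with a P-matrix (Corollary 8).
2. The threshold is optimal up to an absolute factor (Theorem 9).
3. If the nonsmooth variables are projected, regularization cannot always help. For $B=I$ it suffices when $\|A^{-1}\|<1/\sqrt2$. For the feasible sets and Jacobians tested in [1], it suffices when $\|A^{-1}\|<\sqrt3/2$. Neither constant can be increased (Theorems 10 and 11).
4. For these classes of absolute value equations, rule (4) converges globally once $\eta$ exceeds an explicit value (Theorem 12).

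Section 2 fixes the notation. Section 3 states the method and proves the threshold and its optimality. Section 4 treats constrained absolute value equations, and Section 5 concludes. None of the convergence results of [1] is used.

## 2 Notations and definitions

Norms are Euclidean or spectral, and $|y|$ is taken componentwise. We write $P_C$ for the projection onto $C$ and $N_C(x)$ for the normal cone at $x\in C$. Let $\mathcal D$ be the set of diagonal matrices, of the appropriate size, with diagonal entries in $[-1,1]$, and put
$$\mathcal D(y):=\{D\in\mathcal D: Dy=|y|\}.$$
The Clarke generalized Jacobian $\partial f(x)$ is the convex hull of the limits of $f'(x')$ as $x'\to x$ through points of differentiability.

Split $x=(y,w)\in\mathbb R^{n_1}\times\mathbb R^{n-n_1}$, where $0\le n_1\le n$. We consider mappings
$$f(x)=H(x,|y|),\tag{5}$$
with $H$ continuously differentiable. Let $H_1(x)$ and $H_2(x)$ be the two partial Jacobians of $H$ at $(x,|y|)$, and define
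$$J(x,D):=H_1(x)+H_2(x)\,[\,D\ \ 0\,].$$

**Proposition 1.** *For the mapping (5), $\partial f(x)=\{J(x,D):D\in\mathcal D(y)\}$.*

*Proof.* For each diagonal $D$ with entries $\pm1$, the mapping $f$ agrees with the smooth mapping $H(x,Dy)$ on $\{Dy\ge0\}$. The limiting Jacobians at $x$ are thus the matrices $J(x,D)$ with $D$ a vertex of $\mathcal D(y)$. The claim follows because $J$ is affine in $D$. ∎

For (2) we have $n_1=n$ and $J(x,D)=A-BD$. We put
$$L:=\max_{D\in\mathcal D}\|A-BD\|,\qquad \gamma:=\min_{D\in\mathcal D}\ \min_{\|h\|=1}\|(A-BD)h\|.\tag{6}$$
Since $|x|-|x'|=\bar D(x-x')$ for some $\bar D\in\mathcal D$,
$$\gamma\|x-x'\|\le\|f(x)-f(x')\|\le L\|x-x'\|.\tag{7}$$

Equation (2) has a unique solution for every $b$ if and only if $\gamma>0$; see [14]. If $B=I$, then $\gamma\ge\|A^{-1}\|^{-1}-1$. The complementarity problem $0\le z\perp Qz+q\ge0$ becomes (2) with $z=|x|+x$, $A=I+Q$, $B=I-Q$ and $b=-q$. In that case $\gamma>0$ exactly when $Q$ is a P-matrix.

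## 3 Global convergence of the method with feasible inexact projections

We use the inexact projection of [1, 6].

**Definition 2.** Given $\epsilon\ge0$, an *$\epsilon$-projection* of $x$ onto $C$, written $P_C(x,\epsilon)$, is any point $z\in C$ with $\langle x-z,u-z\rangle\le\epsilon$ for all $u\in C$.

Over many iterations, it is the tolerances $\epsilon$ that accumulate, rather than their square roots. This follows from the next proposition.

**Proposition 3.**

*(a) For all $x,x'$, we have $\|P_C(x,\epsilon)-P_C(x')\|^2\le\|x-x'\|^2+2\epsilon$.*

*(b) If nonnegative numbers satisfy $a_0=0$ and $a_{k+1}^2\le(a_k+b_k)^2+2\epsilon_k$, then $a_k\le\sum_{j<k}b_j+(2\sum_{j<k}\epsilon_j)^{1/2}$.*

*Proof.* Call the two projections $z$ and $z'$. Adding their defining inequalities gives
$$\|z-z'\|^2\le\langle x-x',z-z'\rangle+\epsilon\le\tfrac12\|x-x'\|^2+\tfrac12\|z-z'\|^2+\epsilon,$$
which is (a). Part (b) follows by induction from $(X+\sqrt Y)^2+2\epsilon\le(X+\sqrt{Y+2\epsilon})^2$, valid for $X,Y\ge0$. ∎

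We state the method with the regularization parameter left free.

---

**Algorithm 1 (ILMM-IP).**

**Step 0.** Take $x_0\in C$, $\theta\ge0$ and $\{\theta_k\}\subset[0,\theta]$. Set $k=0$.

**Step 1.** Stop if $f(x_k)=0$.

**Step 2.** Choose any $V_k\in\partial f(x_k)$ and $\mu_k>0$. Compute $d_k$ satisfying (3).

**Step 3.** Put $\epsilon_k:=\theta_k^2\|d_k\|^2$ and $x_{k+1}:=P_C(x_k+d_k,\epsilon_k)$.

**Step 4.** Increase $k$ by one and return to Step 1.

---

Throughout this section, $f$ has the form (5) and $C=\mathbb R^{n_1}\times K$, with $K$ closed and convex. An $\epsilon$-projection onto $C$ then leaves $y$ unchanged and is an $\epsilon$-projection of $w$ onto $K$. In particular, we may take $\theta=0$ when $C=\mathbb R^n$. We make two assumptions on the problem.

- **(A1)** $\|J(x,D)\|\le L$ and $\|J(x,D)-J(x',D)\|\le M\|x-x'\|$ for all $x,x'\in C$ and $D\in\mathcal D$.
- **(A2)** For some $\gamma\in(0,L]$, we have $\|V^Tf(x)+\nu\|\ge\gamma\|f(x)\|$ for all $x\in C$, $V\in\partial f(x)$ and $\nu\in N_C(x)$.

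Assumption (A2) is a Polyak–Łojasiewicz inequality for $\phi:=\frac12\|f\|^2$ on $C$. It allows $m\ne n$ and nonisolated solutions. Define
$$c:=10^{-3},\qquad\kappa:=L/\gamma,\qquad \ell:=L^2+2M\|f(x_0)\|,\qquad\tau:=c/\ell.$$
We have not tried to optimize absolute constants. The assumption on the parameters is the following.

- **(A3)** $\mu_k\ge\mu_*:=c^{-3}\ell\,(\kappa+\theta^2\kappa^2)$ and $\|r_k\|\le c\gamma\|f(x_k)\|$.

The function $\phi$ need not decrease along the iterates. We use instead
$$\Lambda(x):=\min_{u\in U(x)}\Big\{\phi(u)+\frac3\tau\|u-x\|^2\Big\},$$
where
$$U(x):=\{u\in C:(u)_i\in\{0,(x)_i\}\text{ for }i\le n_1\}.$$
This modifies the Moreau envelope used in [10]. A nonsmooth coordinate may be moved onto its kink, which discounts oscillations, but never across it. Comparing iterates with nearby points on the kinks is also an idea of [12, 13].

By (A1), $f$ is $L$-Lipschitz on $C$, so $\phi(x)\le2\phi(u)+L^2\|u-x\|^2$. Hence
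$$\Lambda(x)\le\phi(x)\le2\Lambda(x),\qquad x\in C.\tag{8}$$

We will show that $\Lambda$ decreases over any group of iterations with $\tau\le\sum1/\mu_k\le2\tau$. The oscillations are then paid for once per group, not once per iteration, and this is what gives the sharp threshold. Within a group, the method splits into perturbed iterations for the individual kinks and for the constrained block. The next two lemmas treat these. In both, $\alpha_0,\dots,\alpha_{N-1}\in(0,\bar\alpha]$ and $T:=\sum_k\alpha_k$.

**Lemma 4.** *Let $\psi(t)=pt+q|t|$ on $\mathbb R$, and let $t_{k+1}=t_k-\alpha_k(p+qs_k+e_k)$ with $s_k\in\mathcal D(t_k)$. Put*
$$\delta:=\bar\alpha(|p|+|q|)+\Big(T\sum_k\alpha_ke_k^2\Big)^{1/2}.$$
*There exist $u'\in\{0,t_N\}$, $z\in\mathbb R$ and $\bar s\in\mathcal D(z)$ with the following property. If $\rho$ is the largest distance from $t_0$ to the points $u',z,t_1,\dots,t_N$, then $|u'-t_N|\le2\delta$, $\ T|p+q\bar s|\le\rho+\delta$, and*
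$$T\big(\psi(u')-\psi(u)\big)\le2(u-t_0)^2-\frac{\rho^2}{32}+3\delta^2,\qquad u\in\{0,t_0\}.\tag{9}$$

*Proof.* Interpolate the $t_k$ linearly, giving step $k$ the duration $\alpha_k$. This yields a path $t(\cdot)$ on $[0,T]$ and a step function $e(\cdot)$ with $\int_0^T|e|\le\delta$.

Put $\bar s:=T^{-1}\sum\alpha_ks_k$. Let $z:=0$ if the path vanishes somewhere, and $z:=t_0$ otherwise. Then $\bar s\in\mathcal D(z)$, and summing the recursion gives $T|p+q\bar s|\le|t_N-t_0|+\delta$.

Let $S$ be the first zero of the path, with $S:=T$ if there is none. Put $\Delta:=t(S)-t_0$ and $E:=\int_0^Se$, so that $E^2\le S\delta^2/T$. Suppose $S>0$. Up to time $S$, the number $p+qs_k$ equals the constant $g:=\psi(t_0)/t_0$, and $\Delta=-gS-E$. Therefore
$$\psi(t(S))-\psi(t_0)=-\frac{\Delta(\Delta+E)}S\le\frac{E^2-\Delta^2}{2S}\le\frac{\delta^2-\Delta^2}{2T}.\tag{10}$$
For $\lambda\le S$ we also have
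$$|t(\lambda)-t_0|=\Big|\frac\lambda S\Delta+\frac\lambda S\int_\lambda^Se-\Big(1-\frac\lambda S\Big)\int_0^\lambda e\Big|\le|\Delta|+\delta.\tag{11}$$
The final bounds in (10) and (11) are trivial if $S=0$.

*Case 1: the path never vanishes.* Take $u':=t_N$. By (11), $\Delta^2\ge\rho^2/2-\delta^2$. Moreover,
$$T\psi(t_0)=-(\Delta+E)t_0\le2t_0^2+(\Delta^2+\delta^2)/4.$$
Together with (10), this bounds the left side of (9), for either $u$, by $2(u-t_0)^2-\Delta^2/4+3\delta^2/4$. Inequality (9) follows.

*Case 2: the path vanishes.* Now $\Delta=-t_0$, and (10) gives, for either $u$,
$$-T\psi(u)\le2(u-t_0)^2-t_0^2/2+\delta^2/2.\tag{12}$$
Consider an iterate $t_k>0$ after time $S$. Summing the recursion from the last nonpositive iterate before it, we get
$$t_k\le\delta+T\max\{0,-(p+q)\}.\tag{13}$$
If $p+q\ge0$, this says $t_k\le\delta$. If $p+q<0$, follow the path from $t_k$ until its next zero, or until time $T$ if there is none. Only $e$ can decrease the path on this interval, so $t_k\le|t_N|+\delta$. Negative iterates are symmetric. With (11), we obtain for either choice of $u'$
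$$\rho\le|t_0|+|t_N|+\delta.$$

If $|t_N|\le2\delta$, take $u':=0$. Otherwise take $u':=t_N$; then (13), or its symmetric version, gives $T\psi(t_N)\le-t_N^2/2$. In both situations $T\psi(u')\le2\delta^2-t_N^2/2$. Adding (12) and using $\rho^2\le3(t_0^2+t_N^2+\delta^2)$ proves (9). ∎

The second lemma rests on standard estimates for the proximal point method [15].

**Lemma 5.** *Let $w_0\in K$ and $w_{k+1}=P_K(w_k-\alpha_k(p+e_k),\epsilon_k)$. Put*
$$\delta:=\Big(T\sum_k\alpha_k\|e_k\|^2\Big)^{1/2}+\Big(2\sum_k\epsilon_k\Big)^{1/2}.$$
*There exist $u',z\in K$ and $\nu\in N_K(z)$ with the following property. If $\rho$ is the largest distance from $w_0$ to the points $u',z,w_1,\dots,w_N$, then $\|u'-w_N\|\le\delta$, $\ T\|p+\nu\|\le\rho$, and*
$$T\langle p,u'-u\rangle\le2\|u-w_0\|^2-\frac{\rho^2}{32}+3\delta^2,\qquad u\in K.$$

*Proof.* Let $\tilde w_0:=w_0$ and $\tilde w_{k+1}:=P_K(\tilde w_k-\alpha_kp)$. By Proposition 3, $\|w_k-\tilde w_k\|\le\delta$. Put $u':=\tilde w_N$, $R:=\|u'-w_0\|$ and $g_k:=(\tilde w_k-\tilde w_{k+1})/\alpha_k$. Since $g_k-p\in N_K(\tilde w_{k+1})$, every $u\in K$ satisfies
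$$2\alpha_k\langle p,\tilde w_{k+1}-u\rangle\le\|\tilde w_k-u\|^2-\|\tilde w_{k+1}-u\|^2-\alpha_k^2\|g_k\|^2.\tag{14}$$
The choice $u=\tilde w_k$ gives $\langle p,\tilde w_k-\tilde w_{k+1}\rangle\ge\alpha_k\|g_k\|^2$. Hence
$$\langle p,\tilde w_{k+1}-u'\rangle\ge\sum_{j>k}\alpha_j\|g_j\|^2\ge0.\tag{15}$$

Now take $u=u'$ in (14). By (15), $\|\tilde w_k-u'\|$ is nonincreasing, so $\|\tilde w_k-w_0\|\le2R$. Summing over $k$ also gives $T^2\min_k\|g_k\|^2\le R^2$. For an index $k$ attaining this minimum, put $z:=\tilde w_{k+1}$ and $\nu:=g_k-p$. Then
$$T\|p+\nu\|\le R\le\rho\le2R+\delta.$$

Finally, summing (14) for a general $u$ and using (15), we obtain
$$2T\langle p,u'-u\rangle\le\|w_0-u\|^2-\|u'-u\|^2\le2\|w_0-u\|^2-R^2/2.$$
Since $R^2\ge\rho^2/8-\delta^2/4$, the last assertion follows. ∎

We next combine the two lemmas.

**Lemma 6.** *Assume (A1) and (A2). Let $x_j,\dots,x_{j+N}$ be consecutive iterates produced under (A3), with $\|f(x_j)\|\le2\|f(x_0)\|$ and $T:=\sum_{k=j}^{j+N-1}1/\mu_k\le2\tau$.*

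*(a) For $j\le k\le j+N$, we have $\|f(x_k)\|\le1.01\|f(x_j)\|$ and $\|x_k-x_j\|\le6\tau L\|f(x_j)\|$.*

*(b) If $T\ge\tau$, then $\Lambda(x_{j+N})\le(1-\gamma^2T/80)\,\Lambda(x_j)$.*

*Proof.* Renumber the iterates so that $j=0$, keeping $\ell$ and $\tau$ unchanged. Put
$$v:=f(x_0),\qquad F:=\max_{k\le N}\|f(x_k)\|,\qquad\alpha_k:=1/\mu_k,\qquad\bar\alpha:=1/\mu_*.$$
Then $L^2+M\|v\|\le\ell$ and $T\ell\le2c$. The definition of $\mu_*$ gives
$$\bar\alpha L\le c^2\tau\gamma,\qquad\theta^2\bar\alpha L^2\le c^2\tau\gamma^2.\tag{16}$$
From (3), (A3) and (16),
$$\|d_k\|\le2\alpha_kLF,\qquad2\sum_k\epsilon_k\le8\theta^2\bar\alpha TL^2F^2\le8c^2\tau T\gamma^2F^2.\tag{17}$$

Apply Proposition 3 with $x'=x_0$ and $a_k=\|x_k-x_0\|$. With (17), it yields $\|x_k-x_0\|\le5\tau LF$. Thus $F\le\|v\|+5cF$, and (a) follows.

Now assume $T\ge\tau$, and put $W:=T\gamma F$.

*Step 1: a separable model.* Let $p:=H_1(x_0)^Tv$, $q:=H_2(x_0)^Tv$ and
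$$\psi(x):=\langle p,x\rangle+\langle q,|y|\rangle.$$
Write $\phi(x)-\phi(x_0)=\langle v,f(x)-v\rangle+\frac12\|f(x)-v\|^2$ and integrate along the segment $[x_0,x]$. By (A1), for $x\in C$,
$$|\phi(x)-\phi(x_0)-\psi(x)+\psi(x_0)|\le\tfrac\ell2\|x-x_0\|^2.\tag{18}$$
Also by (A1), for $x\in C$ and $D\in\mathcal D$,
$$\|J(x,D)^Tf(x)-J(x_0,D)^Tv\|\le\ell\|x-x_0\|.\tag{19}$$
Write $V_k=J(x_k,D_k)$. Then (3) reads $d_k=-\alpha_k(J(x_0,D_k)^Tv+e_k)$, where
$$e_k:=\big[V_k^Tf(x_k)-J(x_0,D_k)^Tv\big]+V_k^TV_kd_k-r_k.$$

Since $J(x_0,D)^Tv=p+(Dq,0)$, Lemma 4 applies to each coordinate of $y$, and Lemma 5 applies to $w$. Let $\rho$ and $\delta$ now denote the Euclidean norms of the lists of the corresponding numbers in these applications. Assembling the blocks gives $u'\in U(x_N)$, $z\in C$, $\nu\in N_C(z)$ and $\bar D\in\mathcal D$ with $J(z,\bar D)\in\partial f(z)$. The points $u',z,x_1,\dots,x_N$ lie within distance $\rho$ of $x_0$, and
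$$\|u'-x_N\|\le2\delta,\qquad T\|J(x_0,\bar D)^Tv+\nu\|\le\rho+\delta,\tag{20}$$
$$T\big(\psi(u')-\psi(u)\big)\le2\|u-x_0\|^2-\frac{\rho^2}{32}+3\delta^2,\qquad u\in U(x_0).\tag{21}$$

*Step 2: the errors are small compared with $\rho$.* By (16), (17), (19) and (A3),
$$T\|e_k\|\le T\ell\rho+T(2\bar\alpha L^3+c\gamma)F\le2c\rho+2cW.$$
For a suitable sign matrix $D$, the first $n_1$ entries of $J(x_0,D)^Tv$ have moduli $|(p)_i|+|(q)_i|$. The vector of these moduli therefore has norm at most $LF$. Minkowski's inequality, (16) and (17) now give
$$\delta\le\bar\alpha LF+T\max_k\|e_k\|+\Big(2\sum_k\epsilon_k\Big)^{1/2}\le2c\rho+5cW.$$

Assumption (A2) at $z$, together with (19) and (20), gives $T\gamma\|f(z)\|\le\rho+\delta+T\ell\rho$. Since $F\le\|f(z)\|+2L\rho$ and $\gamma L\le\ell$, we deduce $W\le(1+6c)\rho+\delta$. Combining the bounds for $\delta$ and $W$,
$$W\le2\rho,\qquad\delta\le12c\rho.\tag{22}$$

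*Step 3: decrease of $\Lambda$.* Let $u$ attain the minimum defining $\Lambda(x_0)$, and use $u'$ as a trial point for $\Lambda(x_N)$. By (18) and (20)–(22),
$$\begin{aligned}T\big(\Lambda(x_N)-\Lambda(x_0)\big)&\le T\big(\psi(u')-\psi(u)\big)+c\rho^2+(c-3)\|u-x_0\|^2+24\delta^2\\&\le-\Big(\frac1{32}-c-27\cdot144\,c^2\Big)\rho^2\le-\frac{\rho^2}{40}\le-\frac{W^2}{160}.\end{aligned}$$
Finally, $W^2\ge2T^2\gamma^2\Lambda(x_0)$ by (8). This proves (b). ∎

We can now prove the main result.

**Theorem 7.** *Assume (A1) and (A2). If (A3) holds at the iterations $0,\dots,k-1$, then*
$$\|f(x_k)\|\le2\exp\Big(-\frac{\gamma^2}{160}\sum_{j<k}\frac1{\mu_j}\Big)\|f(x_0)\|.\tag{23}$$
*If the algorithm does not stop, (A3) always holds and $\sum_k1/\mu_k=\infty$, then $\{x_k\}$ converges to a point of $C^*$.*

*Proof.* Put $T_k:=\sum_{j<k}1/\mu_j$. Let $k_0:=0$, and let $k_{i+1}$ be the first index with $T_{k_{i+1}}-T_{k_i}\ge\tau$. This difference is at most $2\tau$, because $1/\mu_*\le\tau$. Induction with Lemma 6(b) and (8) gives
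$$\phi(x_{k_i})\le2\Lambda(x_{k_i})\le2\exp(-\gamma^2T_{k_i}/80)\,\phi(x_0).$$
This bound also maintains the hypothesis $\|f(x_{k_i})\|\le2\|f(x_0)\|$ of the lemma.

For a general $k$, apply Lemma 6(a) from the last $k_i\le k$. Since $\gamma^2\tau\le c$, we get (23). If $T_k\to\infty$, then $\|f(x_{k_i})\|$ is bounded by a geometric sequence in $i$, and Lemma 6(a) shows that $\{x_k\}$ is a Cauchy sequence. Its limit lies in $C$ and is a zero of $f$. ∎

**Corollary 8.** *Let $C=\mathbb R^n$, let (2) be uniquely solvable for every $b$, and define $L,\gamma$ by (6). Suppose $\|r_k\|\le10^{-3}\gamma\|f(x_k)\|$. Then the following hold from every starting point.*

*(a) With $\mu_k\equiv10^9L^3/\gamma$, the method reduces $\|f\|$ by a factor $\varepsilon\in(0,1)$ within $O(\kappa^3\log(2/\varepsilon))$ iterations, where the implied constant is absolute.*

*(b) The method converges to the solution whenever $\mu_k\to\infty$ and $\sum1/\mu_k=\infty$.*

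*Proof.* Assumptions (A1) and (A2) hold with $M=0$, and we may take $\theta=0$. Apply Theorem 7. In (b), start it at an index beyond which $\mu_k\ge10^9L^3/\gamma$. ∎

The hypothesis on $A$ and $B$ cannot be weakened if all $b$ are allowed. If $V=A-BD$ is singular for some $D\in\mathcal D$, choose $b\ne0$ with $V^Tb=0$. Then $V\in\partial f(0)$, and the method can remain at $x=0$ forever.

The next theorem shows that both terms of $\mu_*$ are needed.

**Theorem 9.** *For every sufficiently large $\kappa$, there are problems satisfying (A1) and (A2) with $L/\gamma=\kappa$ on which the method fails, with $r_k=0$ and a constant parameter $\mu$, as follows.*

*(a) For an equation $Ax-|x|=b$ with $C=\mathbb R^3$, and some $\mu\ge10^{-5}\ell\kappa$, the method has an attracting cycle of length two.*

*(b) If $\theta\kappa\ge11$, then for a smooth equation on a polyhedron in $\mathbb R^3$, and some $\mu\ge10^{-3}\ell\theta^2\kappa^2$, the method can remain at a point that is not a solution.*

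*Proof.* (a) Put $a:=125/\kappa$ and
$$Z:=\begin{pmatrix}2&0&0\\1&a&0\\-2&-1&2\end{pmatrix},\qquad \Pi:=\operatorname{diag}(1,0,1),\qquad A:=Z+\operatorname{diag}(0,1,0).$$
For small $a$, every $A-D$ with $D\in\mathcal D$ has norm at most $5$ and determinant at least $a$. Thus (A1) and (A2) hold with $L=5$, $M=0$ and $\gamma=a/25$.

Let $v:=(-\frac1{2a},\frac1a,1)$ and $u:=(2,1+8a,-2)$. Direct multiplication gives $Z^Tv+\Pi u=0$ and
$$g:=-(\Pi v+Z^Tu)=\Big(\frac1{2a}-9-8a,\ -2-a-8a^2,\ 3\Big).$$
Define
$$\mu:=\frac{(g)_1+a(g)_2}{2(1+8a)},\qquad h:=\frac g{2\mu},\qquad\bar x:=u-Zh+(0,1,0),\qquad b:=Z\bar x+\Pi h-v.$$
The choice of $\mu$ gives $(Zh)_2=(u)_2$, so $Zh+\Pi\bar x=u$. As $a\to0$, we have $4a\mu=1+O(a)$ and
$$h=(1+8a,-4a,6a)+O(a^2),\qquad\bar x=(-16a,1,0)+O(a^2).$$

For small $a$, the points $x^\pm:=\bar x\pm h$ therefore have the strict signs $(\pm,+,\pm)$. The Jacobians there are $V^\pm=Z\mp\Pi$. We compute $V^\pm x^\mp-b=v\mp u$, and then
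$$(V^\pm)^T(V^\pm x^\mp-b)=(Z^T\mp\Pi)(v\mp u)=\pm g=\mu(x^\pm-x^\mp).$$
This is (3) at $x^\pm$ with $d=x^\mp-x^\pm$, so the method exchanges $x^+$ and $x^-$. Near each of these points the iteration is affine, with linear part $\mu(V^TV+\mu I)^{-1}$ of norm less than one. Hence the cycle is attracting. Finally, $\mu\ge1/(5a)\ge10^{-5}\ell\kappa$.

(b) Put $a:=2/\kappa\le1/4$, $n_1:=0$, $C:=\{0\}\times\mathbb R\times[0,\infty)$ and
$$f(\xi_1,\xi_2,\xi_3):=1+\xi_1+a\xi_2+2a\xi_3-a^2\sin(\xi_2/a)\sin(\xi_3/a).$$
Assumption (A1) holds with $L=2$ and $M=1$. We have $\partial f/\partial\xi_3\ge a$ everywhere, and $\partial f/\partial\xi_2=a$ when $\xi_3=0$. So (A2) holds with $\gamma=a$.

At $x_0:=(0,0,\pi a/2)$ we have $f(x_0)=1+\pi a^2$, hence $\ell\le7$. The step is $d_0=-t(1,0,2a)$ with $t\ge1/(2+\mu)$. Take $\mu:=\theta^2\kappa^2/16$. Since $\theta\kappa\ge11$, we have $(2+\mu)\pi a^2\le\theta^2$, and therefore
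$$\sup_{u\in C}\langle d_0,u-x_0\rangle=\pi a^2t\le\theta^2t^2\le\theta^2\|d_0\|^2.$$
Thus, with $\theta_k\equiv\theta$, the point $x_0$ is an admissible projection of $x_0+d_0$ at every iteration. ∎

If $\theta\kappa<11$ and $\kappa$ is large, the first term of $\mu_*$ dominates the second. So Theorem 9 matches (A3), up to an absolute factor, for every $\theta$.

## 4 Constrained absolute value equations

We now allow the constraint to act on the nonsmooth variables, as it does in the test problems of [1]. Let $f$ be given by (2), and let $C$ be a closed convex set containing a solution $x_*$. Assume $\theta\le1/2$.

We drop the index $k$ and write $f=f(x_k)$, $h=x_k-x_*$ and $h'=h+d$. Proposition 3(a) gives
$$\|x_{k+1}-x_*\|^2\le\|h'\|^2+2\theta_k^2\|d\|^2.\tag{24}$$
Moreover, $\|h'\|^2=\|h\|^2-\|d\|^2+2\langle d,h'\rangle$ and $\mu d=-V^T(f+Vd)+r$. Hence
$$\|x_{k+1}-x_*\|^2\le\|h\|^2-\frac12\|d\|^2-\frac2\mu\langle f+Vd,Vh'\rangle+\frac2\mu\langle r,h'\rangle.\tag{25}$$
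Estimates of this type are classical for the Levenberg–Marquardt method in inverse problems [16].

**Theorem 10.** *Let $B=I$, and consider one of the following settings.*

*(i) The set $C$ and the matrices $V_k\in\partial f(x_k)$ are arbitrary, and $a_0:=\sqrt2$.*

*(ii) $C\subset\mathbb R^n_+$, $\ V_k=A-\operatorname{diag}(\operatorname{sgn}x_k)$ with $\operatorname{sgn}0=0$, and $a_0:=2/\sqrt3$.*

*Suppose $\|A^{-1}\|\le1/(a_0+\beta)$ for some $\beta\in(0,1]$. If $\mu_k\ge100/\beta$ and $\|r_k\|\le\beta^2\|x_k-x_*\|/8$, then*
$$\|x_{k+1}-x_*\|^2\le\Big(1-\frac{\beta^2}{2\mu_k}\Big)\|x_k-x_*\|^2.$$

*Proof.* Write $V=A-D$ and $f=(A-\bar D)h$ with $D,\bar D\in\mathcal D$. Put $E:=(D+\bar D)/2$ and $G:=(D-\bar D)/2$. In setting (i), $E^2+G^2\le I$. In setting (ii), we take $\bar D=I$; since $D$ has diagonal entries $0$ or $1$, we get $E^2+3G^2=I$. In both settings the Cauchy–Schwarz inequality gives
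$$\|Eh\|+\|Gh\|\le a_0\|h\|.$$

Let $\omega:=Ah'-Eh-Dd$ and $\Delta:=\|\omega\|-\|Gh\|$. Then $f+Vd=\omega+Gh$ and $Vh'=\omega-Gh$, so
$$\langle f+Vd,Vh'\rangle=\Delta^2+2\Delta\|Gh\|.$$
Furthermore,
$$\Delta\ge(a_0+\beta)(\|h\|-\|d\|)-a_0\|h\|-\|d\|\ge\beta\|h\|-4\|d\|.$$
This implies $\beta^2\|h\|^2\le2\Delta^2+32\|d\|^2$ and
$$-4\Delta\|Gh\|\le4\|h\|\max\{0,4\|d\|-\beta\|h\|\}\le16\|d\|^2/\beta.$$
Consequently,
$$-2\langle f+Vd,Vh'\rangle\le-\beta^2\|h\|^2+48\|d\|^2/\beta.$$
We also have $2\langle r,h'\rangle\le\beta^2\|h\|^2/2+\|d\|^2$. Insert these two bounds in (25). The coefficient of $\|d\|^2$ is at most $49/(\beta\mu)-1/2<0$, and the claim follows. ∎

Beyond these two constants, the method can fail however large the regularization is.

**Theorem 11.** *Let $B=I$, and let all linear systems and projections be solved exactly.*

*(i) For every value of $\|A^{-1}\|$ in $(1/\sqrt2,1)$, there is a solvable problem on a half-plane with a point $\hat x\notin C^*$ such that, for every bounded positive sequence $\{\mu_k\}$, all runs starting near $\hat x$ converge to $\hat x$. For $\|A^{-1}\|=1/\sqrt2$, there is still a point outside $C^*$ at which the method can remain for every $\{\mu_k\}$.*

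*(ii) For every value of $\|A^{-1}\|$ in $(\sqrt3/2,1)$, there is a solvable problem on a simplex in $\mathbb R^3_+$ with a vertex $\hat x\notin C^*$ that is fixed by the method, with $V=A-\operatorname{diag}(\operatorname{sgn}\hat x)$, for all sufficiently large $\mu$.*

*Proof.* (i) For $t\in(0,1]$, let
$$A=\begin{pmatrix}1&-t\\-t&-1\end{pmatrix},\qquad b=(-t,-2),\qquad C=\{(\xi_1,\xi_2):\xi_1+\xi_2\le1\}.$$
Then $\|A^{-1}\|=(1+t^2)^{-1/2}$, and the unique solution is $x_*=(0,1)\in C$.

On the quadrant $\xi_1>0\ge\xi_2$, the matrix $V=A-\operatorname{diag}(1,-1)$ belongs to $\partial f(x)$, and it is the only element in the interior. We have $V^TV=t^2I$ and $f(x)=V(x-z)$ with $z:=(2/t,1)$. Hence
$$d=\frac{t^2}{t^2+\mu}(z-x).$$
Let $\hat x:=(1/t,1-1/t)$. Since $z-\hat x=(1/t,1/t)\in N_C(\hat x)$, this point is fixed for every $\mu$. If $t<1$, it is interior to the quadrant. Near it, nonexpansiveness of $P_C$ gives
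$$\|x_{k+1}-\hat x\|\le\frac{\mu_k}{t^2+\mu_k}\|x_k-\hat x\|.$$

(ii) For $t\in(1/\sqrt3,2/3)$, let
$$A=t\begin{pmatrix}1&-1&-1\\-1&1&-2\\-1&-2&1\end{pmatrix},\qquad C=\{\xi\in\mathbb R^3_+:\xi_1+\xi_2+\xi_3\le2\}.$$
Put $x_*:=(0,1,1)$ and $b:=(A-I)x_*$. The symmetric matrix $A$ has eigenvalues $3t$ and $\pm\sqrt3\,t$, so $\|A^{-1}\|=1/(\sqrt3\,t)$. At $\hat x:=(2,0,0)$ we find
$$f(\hat x)=(4t-2,\,1-t,\,1-t),\qquad-V^Tf(\hat x)=(3t-1)(2-2t,\,t,\,t).$$
Because $1/3<t<2/3$, the last vector is interior to
$$N_C(\hat x)=\{\nu:\nu_1\ge\max\{0,\nu_2,\nu_3\}\}.$$
As $\mu\to\infty$, $\mu d$ tends to this vector. So $P_C(\hat x+d)=\hat x$ for all large $\mu$. ∎

In both examples $\|A^{-1}\|<1$. By Corollary 8, the same equations are solved, and the limit is feasible, if the projection is omitted.

We finally return to rule (4), for which $\mu_k$ tends to zero along a convergent run. Define $L,\gamma$ by (6). Let $\varrho$ be the smallest modulus of a nonzero component of $x_*$, with $\varrho:=1$ if $x_*=0$.

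**Theorem 12.** *Consider either the setting of Corollary 8, with $\bar\mu:=10^9L^3/\gamma$ and $\zeta:=10^{-3}\gamma^2/L$, or one of the settings of Theorem 10 with $\|A^{-1}\|\le1/(a_0+\beta)$, $\bar\mu:=100/\beta$ and $\zeta:=\beta^2/(8L)$. Let $\mu_k$ be given by (4), and suppose*
$$\eta\ge\frac{\bar\mu}{(\gamma^2\varrho)^\sigma},\qquad\|r_k\|\le\zeta\|f(x_k)\|.$$
*Then, from every $x_0\in C$, the method reaches $x_*$ or converges to it. If also $\theta_k=O(\|f(x_k)\|^\sigma)$ and $\|r_k\|=O(\|f(x_k)\|^{1+\sigma})$, the Q-order is at least $1+\sigma$.*

*Proof.* While $\|x_k-x_*\|\ge\varrho$, inequality (7) gives $\|V_k^Tf(x_k)\|\ge\gamma^2\varrho$, so $\mu_k\ge\bar\mu$. Suppose this continued forever. Theorem 7 or Theorem 10 would then bound $\|f(x_k)\|$, and hence $\mu_k$. The same theorem would give $x_k\to x_*$, a contradiction.

Thus $\|h\|<\varrho$ at some iteration. At such a point, every $D\in\mathcal D(x_k)$ satisfies $Dx_*=|x_*|$, so $f=Vh$. In all settings $\|r\|\le\gamma^2\|h\|/8$, because $\beta\le\gamma$ in Theorem 10. There are two cases.

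- If $\|h'\|\ge\|h\|/4$, then $\langle r,h'\rangle\le\gamma^2\|h'\|^2/2$, and (25) gives $\|x_{k+1}-x_*\|^2\le(1-\gamma^2/(16\mu))\|h\|^2$.
- If $\|h'\|<\|h\|/4$, then $\|d\|\le5\|h\|/4$, and (24) gives $\|x_{k+1}-x_*\|^2\le\frac{27}{32}\|h\|^2$.

The iterates therefore stay in this ball, where $\mu_k$ is bounded, and converge to $x_*$.

Finally, $h'=(V^TV+\mu I)^{-1}(\mu h+r)$, so $\|h'\|\le(\mu\|h\|+\|r\|)/\gamma^2$. Under the additional assumptions this is $O(\|h\|^{1+\sigma})$, and (24) gives the stated order. ∎

**Remark 13.** The experiments of [1] lie in setting (ii), with $\|A^{-1}\|\le1/3$ and $\theta\le1/4$. In this range, with $r_k=0$, every $\eta>0$ gives global convergence. Indeed, $\|f-Vh\|\le\|h\|$ and $\|Vh'\|\ge2\|h'\|$. If $\|h'\|\ge\frac34\|h\|$, then $\langle f+Vd,Vh'\rangle\ge\frac34\|h\|^2$, and (25) contracts $\|h\|^2$ by the factor $1-3/(2\mu)$. Otherwise (24) contracts it by the factor $0.95$.

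**Remark 14.** Some condition on $\theta_k$ is needed for superlinear convergence. Take $f(x)=x$, $C=[0,\infty)$, $r_k=0$ and $\theta_k\equiv\theta\in(0,1)$. Once $\mu_k\le\theta$, the point $x_{k+1}=\theta|d_k|=\theta x_k/(1+\mu_k)$ is an admissible projection, and the rate is only linear. This example satisfies the hypotheses of [1], so the order $1+\sigma/2$ stated there also requires vanishing tolerances.

## 5 Conclusions

Regularization alone makes ILMM-IP globally convergent for the nonsmooth equations of Section 3, although it does not make it a descent method. The required amount is of order $\ell(\kappa+\theta^2\kappa^2)$, in every dimension. Thus an inexact projection costs only a constant factor in this threshold as long as $\theta=O(\kappa^{-1/2})$.

Projecting the nonsmooth variables can create spurious fixed points that no regularization removes. For absolute value equations, it lowers the admissible bound on $\|A^{-1}\|$ from $1$ to $1/\sqrt2$, or to $\sqrt3/2$ in the setting tested in [1]. We have not determined whether a dimension-free threshold follows from (A1) and (A2) when a general convex constraint acts on the nonsmooth variables.
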